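# The Slater Margin Needed for Zero Duality Gap in Bang-Bang Problems with Infinitely Many Fourier Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh's strong duality theorem for closely convexlike problems with nonsolid cones requires a generalized Slater point and an additional condition on a contingent cone. We determine what survives without the latter condition when a linear objective is minimized over measurable $\{0,1\}$-valued functions on the circle and every Fourier coefficient is confined to a disc. Let $(\varepsilon_n)$ be a positive nonincreasing null sequence. A Slater point with finitely many switches and margin $\varepsilon_n$ in the $n$th constraint forces zero duality gap in all such problems if and only if $\sum\varepsilon_n^2=\infty$. Under a regularity condition on the margin, the same threshold holds when all admissible functions have finitely many switches. If the Slater point is only measurable, no null margin suffices. No null margin guarantees exact multipliers, even for a constant Slater point.

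**Keywords** Duality gap · Nonsolid cone · Closely convexlike map · $Q$-efficient solution · Bang-bang control · Discrepancy

**Mathematics Subject Classification** 49N15 · 90C46 · 42A16

## 1 Introduction

Lagrange duality extends to many nonconvex problems whose extended image has convex closure. Such problems are called closely convexlike, and problems with bang-bang controls are standard examples. If the constraint cone is solid, a Slater point absorbs the error made in approximating a convex combination by an admissible point.

Anh [1] studied closely convexlike problems whose constraint cone may have empty interior, replacing interior points by nonsupport points in the Slater condition. The strong duality theorem of [1] has a further hypothesis, its condition (iii), on the contingent cone to the image of the infeasible points. The paper ends by asking whether its assumption holds in general. A generalized Slater point is known not to produce multipliers by itself, even in convex programs, see [2,3]. One may still hope for zero duality gap, which holds for convex problems with compact domain and continuous data. For closely convexlike problems, the question is how large the slack of the Slater point must be.

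Existing convexity theorems do not settle this question. The theorems of Uhl [4] and Kadets and Shekhtman [5] give approximation in norm. In $c_0$, this means a tolerance that is the same for all constraints, whereas the slack of a Slater point tends to zero. The duality theorems of Kalogerias and Pougkakiotis [6] concern finitely many risk constraints.

We answer the question for bang-bang controls on the circle with one constraint for each Fourier coefficient. These problems are always closely convexlike. Our results are as follows.

- For nonincreasing margins and Slater points with finitely many switches, zero gap over measurable controls is guaranteed exactly when the margin is not square summable (Theorems 3.6 and 3.7). The same holds over controls with finitely many switches if $n^\gamma\varepsilon_n$ is eventually nondecreasing for some $\gamma<1$.
- With a measurable Slater point, the gap can be almost the whole range of the objective, however slowly the margin tends to zero (Theorem 3.10).
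- For every null margin, condition (iii) can fail at a solution even though the Slater point is constant and the gap is zero (Example 4.3).

The positive results rest on rounding a trigonometric polynomial with values in $[0,1]$ to an indicator function, with error at most $\delta\varepsilon_n$ in the $n$th coefficient. To our knowledge, this rounding theorem is new. It is related to the theorem of Ivashev-Musatov, see Körner [7], which concerns singular measures and sufficiently regular majorants outside $\ell^2$. Our nonlinear iteration is adapted from Nazarov and Olevskii [8] and Kislyakov and Perstneva [9], who construct indicator functions with thin spectra. To control each coefficient with no logarithmic loss, we combine it with Spencer's discrepancy theorem [10]. The lower bounds use a theorem of Kislyakov [11] and a set modelled on Zygmund's sets of uniqueness of positive measure [12, Chap. IX].

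Section 2 fixes notation and states the results that we quote. Section 3 contains the duality theorems and the counterexamples. Optimality conditions are derived in Sect. 4.

## 2 Preliminaries

Let $Y,Z$ be real Banach spaces with closed pointed convex cones $C,D$. A star denotes the dual cone. We write $\operatorname{qri}D$ for the quasi-relative interior of $D$ and $N(D)$ for its set of nonsupport points. Throughout, $Q\ne Y$ is a nonempty **open** convex cone with $C\subseteq\operatorname{cl}Q$. Thus every $c^*\in Q^*\setminus\{0\}$ is strictly positive on $Q$.

For maps $F:S\to Y$ and $G:S\to Z$, the primal problem is

$$\text{(P)}\qquad \text{minimize }F(u)\quad\text{over}\quad A:=\{u\in S\mid G(u)\in-D\}.$$

A point $u_0\in A$ is *$Q$-efficient* if $F(u_0)\notin F(A)+Q$. The dual problem (D) of [1] maximizes $y$ over the set $\Delta$ of those $y\in Y$ for which some $(c^*,d^*)\in(Q^*\setminus\{0\})\times D^*$ satisfies

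$$\langle c^*,y\rangle\le\inf_{u\in S}\{\langle c^*,F(u)\rangle+\langle d^*,G(u)\rangle\}.\tag{2.1}$$

Let $u_0$ be $Q$-efficient and $y_0=F(u_0)$. Theorem 3.2 of [1] gives $y_0\in\Delta$ under the following conditions. We keep its numbering; its condition (ii) is void for open $Q$.

- (i) The set $\operatorname{cl}((F,G)(S)+C\times D)$ is convex.
- (iii) Some point of $-(Q\times\operatorname{qri}D)$ lies outside the contingent cone at $(0,0)$ to $(F,G)(S\setminus A)+Q\times D-(y_0,0)$.
- (iv) $G(\bar u)\in-N(D)$ for some $\bar u\in S$.

Under (iv), condition (iii) is also necessary for $y_0\in\Delta$. Indeed, a pair satisfying (2.1) with $y=y_0$ is nonnegative on that contingent cone and negative on $-(Q\times D)$. Dropping (iii) therefore calls for a weaker conclusion.

**Definition 2.1** The pair (P)–(D) has *zero gap* if $y-Q\subseteq\Delta$ for every $y\notin F(A)+Q$.

In the *scalar case* $Y=\mathbb R$, $Q=(0,\infty)$, this means $\sup\Delta=\inf F(A)$.

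Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $|\cdot|$. Put $e_n(t)=e^{2\pi int}$ and $\hat f(n)=\int fe_{-n}$. The Fejér kernel is

$$\Phi_M(t)=\sum_{|n|<M}\Big(1-\frac{|n|}M\Big)e_n(t)=\frac1M\Big(\frac{\sin\pi Mt}{\sin\pi t}\Big)^2.$$

For a positive sequence $\varepsilon=(\varepsilon_n)_{n\ge0}$ and a real integrable function $f$, set

$$\|f\|_\varepsilon:=\sup_{n\ge0}|\hat f(n)|/\varepsilon_n.$$

**Proposition 2.2** ([10]) *There is an absolute constant $K$ with the following property. If $1\le m\le R$ and $(a_{ij})$ is a complex $R\times m$ matrix with $|a_{ij}|\le1$, then some signs $\sigma_j=\pm1$ satisfy*

$$\max_i\Big|\sum_j\sigma_ja_{ij}\Big|\le K\sqrt{m\log(2R/m)}.$$

The complex case follows from the real one by separating real and imaginary parts.

**Proposition 2.3** ([11]) *There is an absolute constant $K_0$ with the following property. For each $(b_n)_{n\ge0}\in\ell^2$ there is a continuous $f:\mathbb T\to\mathbb C$ with $\hat f(n)=0$ for $n<0$, $|\hat f(n)|\ge|b_n|$ for $n\ge0$, and $\|f\|_\infty\le K_0\|b\|_2$.*

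## 3 Duality

Let $U=\{v\in L^\infty(\mathbb T)\mid0\le v\le1\}$. This set is weak* compact, and weak* convergence in $U$ is convergence of each Fourier coefficient. Let $S_{\rm m}\subseteq U$ consist of the indicators of measurable sets, and $S_{\rm f}\subseteq S_{\rm m}$ of the indicators of finite unions of arcs. Elements of $S_{\rm f}$ are said to have *finitely many switches*.

The set $S_{\rm f}$ is weak* dense in $U$. To see this, replace $v$, on each arc of a fine partition, by the indicator of a subarc with the same integral.

From now on, $S$ is $S_{\rm m}$ or $S_{\rm f}$, $Z=c_0$, and $D$ is the cone of nonnegative sequences. Then $\operatorname{int}D=\emptyset$, and $N(D)$ consists of the strictly positive null sequences. We consider (P) with

$$F(u)=\int_{\mathbb T}ug,\qquad G(u)=\big(|\hat u(n)-p_n|-r_n\big)_{n\ge0}.\tag{3.1}$$

Here $g:\mathbb T\to Y$ is Bochner integrable, $(p_n)$ is a complex null sequence, and $(r_n)$ is a positive null sequence. Approximating $g$ by simple functions shows that $F$ is weak*-to-norm continuous on $U$.

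We call $\bar u\in S$ a *Slater point with margin* $\varepsilon\in N(D)$ if $G_n(\bar u)\le-\varepsilon_n$ for all $n$. Condition (iv) says precisely that there is a Slater point with some margin. The relaxed feasible set is

$$A_{\rm r}:=\{v\in U\mid G(v)\in-D\}.$$

The first lemma is a standard consequence of compactness and separation.

**Lemma 3.1** *Suppose that $A\neq\emptyset$.*

(a) *The infimum in (2.1) is unchanged if $S$ is replaced by $U$. In particular, $\Delta\cap(F(A_{\rm r})+Q)=\emptyset$.*

(b) *Let $y\notin F(A_{\rm r})+Q$. There is $c^*\in Q^*\setminus\{0\}$ such that, for each $\delta>0$, some finitely supported $d^*\in D^*$ satisfies*

$$\langle c^*,F(v)-y\rangle+\langle d^*,G(v)\rangle\ge-\delta\qquad(v\in U).$$

*Consequently, the gap is zero if $A$ is weak\* dense in $A_{\rm r}$. In the scalar case, $\sup\Delta=\min F(A_{\rm r})$.*

*Proof* (a) Since $d^*\in\ell^1$, the Lagrangian is weak* continuous on $U$, and $S$ is dense. Thus (2.1) gives $\langle c^*,y\rangle\le\langle c^*,F(v)\rangle$ for all $v\in A_{\rm r}$.

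(b) Separating $y-Q$ from the convex set $F(A_{\rm r})$ gives $c^*\in Q^*\setminus\{0\}$ with $\langle c^*,F(v)-y\rangle\ge0$ on $A_{\rm r}$. Put $\varphi(v)=\langle c^*,F(v)-y\rangle+\delta$. By compactness, there is $N$ such that the system $\varphi\le0$, $G_0\le0,\dots,G_N\le0$ has no solution in $U$.

Hence the closed convex set $(\varphi,G_0,\dots,G_N)(U)+\mathbb R^{N+2}_+$ does not contain $0$. Strict separation yields $\lambda,d_0,\dots,d_N\ge0$ with $\lambda\varphi+\sum d_nG_n>0$ on $U$. Evaluation at a feasible point shows that $\lambda>0$, and we divide by $\lambda$.

Taking $\delta=\langle c^*,q\rangle$ gives $y-q\in\Delta$ for each $q\in Q$. Together with (a), this proves the scalar formula. If $A$ is dense in $A_{\rm r}$, then $F(A)+Q=F(A_{\rm r})+Q$ because $Q$ is open, so the gap is zero. □

### 3.1 Rounding Within a Prescribed Margin

**Lemma 3.2** *Let $N\ge1$, and let $\rho$ be a real trigonometric polynomial of degree at most $N$ with $|\rho|\le1$. There is a real trigonometric polynomial $h$, with spectrum in $\{2N\le|n|\le8N\}$, such that*

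$$|h|\le|\rho|,\qquad\sup_n|\hat h(n)|\le KN^{-1/2},\qquad\|h\|_2^2\ge\tfrac16\|\rho\|_2^2.$$

*Proof* Put $M=2N+1$ and $\varphi_j(t)=M^{-1}\Phi_M(t-j/M)$ for $0\le j<M$. These functions are nonnegative and have sum $1$. Moreover, $\int\varphi_j=1/M$ and $\varphi_j(l/M)=\delta_{jl}$.

For any signs $\sigma_j$, the polynomial $f=\rho\sum_j\sigma_j\varphi_j$ has degree at most $3N$ and satisfies $|f|\le|\rho|$. Apply Proposition 2.2 to the entries $M\widehat{\rho\varphi_j}(n)$, $0\le n\le3N$. Since $M\le3N+1\le2M$, we obtain signs for which

$$|\hat f(n)|\le K\sqrt{(\log4)/M}\le KN^{-1/2}\qquad(n\in\mathbb Z).$$

The degree of $\rho^2$ is less than $M$, and $|f(j/M)|=|\rho(j/M)|$. Each residue class modulo $M$ meets $[-3N,3N]$ at most three times. The discrete Parseval identity therefore gives

$$\|\rho\|_2^2=\frac1M\sum_{j=0}^{M-1}|f(j/M)|^2=\sum_{l=0}^{M-1}\Big|\sum_{n\equiv l\ (\mathrm{mod}\ M)}\hat f(n)\Big|^2\le3\|f\|_2^2.$$

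Take $h(t)=f(t)\cos(10\pi Nt)$. The two shifted copies of the spectrum of $f$ are disjoint, so $\|h\|_2^2=\|f\|_2^2/2$ and all the assertions follow. □

**Proposition 3.3** *Let $\varepsilon$ be positive and nonincreasing, with $\sum\varepsilon_n^2=\infty$. Let $w$ be a real trigonometric polynomial with $|w|\le1$, and let $\delta>0$. There is a measurable $w'$ such that*

$$w'(t)\in\{0,\operatorname{sign}w(t)\}\ \text{ a.e.},\qquad\|w'-w\|_\varepsilon\le\delta.$$

*Proof* Put $w_0=w$, choose an integer $N_0\ge\max\{1,\deg w\}$, and set

$$N_k=24^kN_0,\qquad a_k=\min\{\tfrac12,\ \delta K^{-1}N_k^{1/2}\varepsilon_{N_{k+1}}\}.$$

By monotonicity, $\sum_{N_{k+1}<n\le N_{k+2}}\varepsilon_n^2\le576N_k\varepsilon_{N_{k+1}}^2$. Hence $\sum a_k^2=\infty$.

Suppose that $|w_k|\le1$ and $\deg w_k\le N_k$. Apply Lemma 3.2 to $\rho_k=w_k(1-w_k^2)$ with $N=3N_k$, obtaining $h_k$. Define $w_{k+1}=w_k+a_kh_k$. Then $\deg w_{k+1}\le N_{k+1}$ and

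$$|w_{k+1}-w_k|\le|w_k|(1-|w_k|).$$

Thus every $w_k(t)$ stays in the closed interval between $0$ and $\operatorname{sign}w(t)$.

The spectrum of $h_k$ lies in $\{N_k<|n|\le N_{k+1}\}$, and on this set $a_k|\hat h_k(n)|\le\delta\varepsilon_{|n|}$. The increments have disjoint spectra and the $w_k$ are bounded. Hence $w_k$ converges in $L^2$ to some $w'$ with $\|w'-w\|_\varepsilon\le\delta$, and

$$\sum_ka_k^2\|\rho_k\|_2^2\le6\sum_ka_k^2\|h_k\|_2^2\le6.$$

It follows that $\liminf\|\rho_k\|_2=0$. Therefore $w'(1-w'^2)=0$ almost everywhere. □

For $0\le w\le1$, the function $w'$ is an indicator. Divergence of $\sum\varepsilon_n^2$ is needed already for $w=1/2$, since Parseval's identity then gives $1/4\le2\delta^2\sum\varepsilon_n^2$ for every $\delta>0$.

To obtain finitely many switches, we use the regularity condition

$$\text{(R)}\qquad n^\gamma\varepsilon_n\text{ is eventually nondecreasing for some }\gamma<1.$$

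**Proposition 3.4** *Let $\varepsilon$ be positive and nonincreasing, with $\sum\varepsilon_n^2=\infty$, and assume (R). For each trigonometric polynomial $v\in U$ and each $\delta>0$, there is $u\in S_{\rm f}$ with $\|u-v\|_\varepsilon\le\delta$.*

*Proof* Increase $\gamma$ so that $\theta:=2\gamma-1\in(0,1)$. We use only indices $k$ so large that $n^\gamma\varepsilon_n$ is nondecreasing for $n\ge2^k$. In that range, $n\varepsilon_n$ increases to infinity.

If $f$ has mean zero, $\|f\|_1\le\Lambda2^{-k}$, and total variation at most $\Lambda$, then $|\hat f(n)|\le\Lambda\min\{2^{-k},1/n\}$ for $n\ge1$. Consequently,

$$\|f\|_\varepsilon\le\frac{\Lambda}{2^k\varepsilon_{2^k}}.\tag{3.2}$$

Let $v_{k_0}$ be obtained by averaging $v$ on the dyadic arcs of length $2^{-k_0}$. By (3.2) with $\Lambda=2\operatorname{Var}v$, we can choose $k_0$ so that $\|v_{k_0}-v\|_\varepsilon\le\delta/3$.

*Step 1: the iteration.* Suppose that $v_k\in U$ has a constant value $x_I$ on each dyadic arc $I$ of length $2^{-k}$. Call $I$ *active* if $0<x_I<1$. Let $m_k$ be the number of active arcs and $\mu_k=2^{-k}m_k$. If $m_k=0$, we stop. Otherwise set

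$$\beta_k=\kappa^22^k\varepsilon_{2^k}^2,\qquad a_k=\min\{1,(\beta_k\mu_k^{-\theta})^{1/2}\},$$

where $\kappa>0$ is fixed below. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Define $v_{k+1}\in U$ by

$$v_{k+1}=v_k+\sum_{I\text{ active}}\sigma_It_Ih_I,\qquad t_I=\min\{a_k,x_I,1-x_I\}.$$

To choose the signs, put $\omega_k(n)=\min\{n2^{-k},2^k/n\}$ for $n\ge1$. If $I$ starts at $j2^{-k}$, then $\hat h_I(n)$ equals $e^{-2\pi inj/2^k}$ times a factor independent of $I$, whose modulus is

$$\frac{2\sin^2(\pi n2^{-k-1})}{\pi n}\le2^{1-k}\omega_k(n).$$

Apply Proposition 2.2 to the entries $(t_I/a_k)e^{-2\pi inj/2^k}$, with one row for each residue of $n$ modulo $2^k$. We obtain signs such that, for all $n\ge1$,

$$|\hat v_{k+1}(n)-\hat v_k(n)|\le2Ka_k2^{-k/2}\sqrt{\mu_k\log(2/\mu_k)}\;\omega_k(n)\le K_1\kappa\,\varepsilon_{2^k}\omega_k(n).$$

Here $K_1$ depends only on $\theta$, because $\mu^{1-\theta}\log(2/\mu)$ is bounded on $(0,1]$. Monotonicity and (R) give

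$$\sum_{k\ge k_0}\varepsilon_{2^k}\omega_k(n)\le\varepsilon_n\Big(\sum_{2^k\ge n}n2^{-k}+\sum_{2^k<n}(2^k/n)^{1-\gamma}\Big)\le K_2\varepsilon_n,$$

where $K_2$ depends only on $\gamma$. The increments have mean zero. Taking $\kappa=\delta/(3K_1K_2)$, we get $\|v_k-v\|_\varepsilon\le2\delta/3$ at every stage. If the iteration stops, we are done. Assume that it does not.

*Step 2: the numbers $m_k$ are bounded.* Put $\Psi_k=\mu_k+\int v_k(1-v_k)$, so that $\mu_k\le\Psi_k\le2\mu_k$. On an active arc $I$, the integral decreases by $t_I^2|I|$. If $t_I<a_k$, at least one half of $I$ becomes inactive. In either case, the contribution of $I$ to $\Psi_k$ decreases by at least $a_k^2|I|/2$.

If $a_k<1$, it follows that

$$\Psi_k-\Psi_{k+1}\ge\tfrac12\beta_k\mu_k^{1-\theta}\ge\tfrac14\beta_k\Psi_k^{1-\theta}.$$

By concavity of $x^\theta$, we then have $\Psi_k^\theta-\Psi_{k+1}^\theta\ge\theta\beta_k/4$. Cauchy condensation gives $\sum\beta_k=\infty$, so $a_k=1$ for some $k$.

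When $a_k=1$, each active arc has at most one active half. Thus $m_{k+1}\le m_k$, and (R) gives

$$\mu_{k+1}^\theta\le2^{-\theta}\mu_k^\theta\le2^{-\theta}\beta_k\le\beta_{k+1}.$$

Hence $a_{k+1}=1$ as well. By induction, the $m_k$ are bounded by some $m$.

*Step 3: the final rounding.* On each active arc $I$, replace $v_k$ by the indicator of a subarc of length $x_I|I|$. This gives $u\in S_{\rm f}$. By (3.2) with $\Lambda=4m$, we have $\|u-v_k\|_\varepsilon\le\delta/3$ for large $k$. □

**Corollary 3.5** *Every problem (3.1), over $S_{\rm m}$ or $S_{\rm f}$, satisfies condition (i).*

*Proof* Let $v\in U$. Proposition 3.4 with $\varepsilon_n=(n+1)^{-1/2}$ gives $u_N\in S_{\rm f}$ whose Fourier coefficients are all within $1/N$ of those of $\Phi_N*v$. Since $\Phi_N*v\to v$ in $L^1$, we have $(F,G)(u_N)\to(F,G)(v)$ in norm. Thus the set in (i) is the closure of the convex set $(F,G)(U)+C\times D$. □

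### 3.2 Slater Points with Finitely Many Switches

**Theorem 3.6** (Zero gap) *Let $\varepsilon\in N(D)$ be nonincreasing, with $\sum\varepsilon_n^2=\infty$. Suppose that problem (3.1) has a Slater point $\bar u\in S_{\rm f}$ with margin $\varepsilon$, and that one of the following holds:*

(a) $S=S_{\rm m}$;

(b) *$S=S_{\rm f}$ and $\varepsilon$ satisfies (R).*

*Then $A$ is weak\* dense in $A_{\rm r}$, and (P)–(D) has zero gap.*

*Proof* Fix $v\in A_{\rm r}$ and $\eta\in(0,1)$. Put

$$w=v-\bar u,\qquad z_N=\bar u+(1-\eta)\Phi_N*w.$$

For each $n$, we have $\hat z_N(n)=(1-\lambda)\hat{\bar u}(n)+\lambda\hat v(n)$ with some $\lambda\in[0,1-\eta]$. Therefore $|\hat z_N(n)-p_n|\le r_n-\eta\varepsilon_n$.

It suffices to find, for arbitrarily large $N$, some $u\in S$ with

$$\|u-z_N\|_\varepsilon\le\eta.\tag{3.3}$$

Indeed, such a $u$ is feasible. Letting $\eta\to0$ and $N\to\infty$ gives weak* convergence to $v$, and Lemma 3.1 applies.

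(a) Put $s=1-2\bar u$. Then $w=s\psi$ with $\psi=|w|\in U$. We first approximate $\Phi_N*w$ by a polynomial that respects the sign $s$.

Let $t_1,\dots,t_{2m}$ be the jumps of $s$, with $m=0$ allowed. For a suitable choice of sign, $P(t)=\pm\prod_i\sin\pi(t-t_i)$ is a trigonometric polynomial with simple zeros, $|P|\le1$, and $\operatorname{sign}P=s$ a.e.

Let $\chi_N$ be the even algebraic polynomial of degree $4N$ determined by

$$\chi_N(\sin x)=\frac{\sin^2((2N+1)x)}{\sin^2x},\qquad\text{and put}\qquad q_N(x)=\frac{\int_0^x\chi_N}{\int_0^1\chi_N}.$$

We have $0\le\chi_N(x)\le x^{-2}$ on $(0,1]$. Also $\chi_N\ge cN^2$ on $[0,c/N]$ for an absolute constant $c>0$. Hence $q_N$ is odd, and

$$0\le1-q_N(x)\le\min\{1,(c^2Nx)^{-1}\}\qquad(0<x\le1).$$

Since the zeros of $P$ are simple, $s_N=q_N\circ P$ satisfies $0\le ss_N\le1$ and $\|s_N-s\|_1=O(N^{-1}\log N)$.

Set $w_N=s_N\,(\Phi_N*\psi)$. Then $0\le sw_N\le1$ and

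$$\|w_N-\Phi_N*w\|_1\le\|s_N-s\|_1+\int_{-1/2}^{1/2}\|s-s(\cdot-\tau)\|_1\Phi_N(\tau)\,d\tau=O\Big(\frac{\log N}N\Big),$$

because $\|s-s(\cdot-\tau)\|_1\le4m|\tau|$. Both $w_N$ and $\Phi_N*w$ have degree at most $LN$, where $L=5m+1$. Therefore

$$\|w_N-\Phi_N*w\|_\varepsilon=O\Big(\frac{\log N}{N\varepsilon_{LN}}\Big).$$

The last fraction has lower limit zero. Otherwise $\varepsilon_{LN}=O(N^{-1}\log N)$, and monotonicity would give $\sum\varepsilon_n^2<\infty$.

Choose $N$, as large as desired, with $\|w_N-\Phi_N*w\|_\varepsilon\le\eta/2$. Apply Proposition 3.3 to $(1-\eta)w_N$ with $\delta=\eta/2$. The resulting function satisfies $w'(t)\in\{0,s(t)\}$ a.e. Hence $u=\bar u+w'$ belongs to $S_{\rm m}$ and satisfies (3.3).

(b) By (R), $\hat{\bar u}(n)=O(1/n)=o(\varepsilon_n)$. Thus $\|\bar u-\Phi_N*\bar u\|_\varepsilon\to0$. The polynomial $\Phi_N*(\eta\bar u+(1-\eta)v)$ belongs to $U$ and differs from $z_N$ by $\Phi_N*\bar u-\bar u$. Applying Proposition 3.4 to it with $\delta=\eta/2$ gives (3.3) for all large $N$. □

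The converse needs no monotonicity, and it holds however large the finite sum $\sum\varepsilon_n^2$ is.

**Theorem 3.7** (Lower bound) *Let $\varepsilon\in N(D)$ satisfy $\sum\varepsilon_n^2<\infty$. There is a scalar problem (3.1) for which $\bar u=0$ is a Slater point with margin $\varepsilon$ and the gap is positive, both over $S_{\rm m}$ and over $S_{\rm f}$. Over $S_{\rm m}$, both (P) and (D) have optimal solutions.*

*Proof* Apply Proposition 2.3 with $b_n=2\varepsilon_n$ for $n\ge N$ and $b_n=0$ otherwise. For large $N\ge1$, the resulting function satisfies $\|f\|_\infty\le1/2$. Then $v=\frac12+\operatorname{Re}f$ is a continuous element of $U$, and $|\hat v(n)|\ge\varepsilon_n$ for $n\ge N$.

Take all $p_n=0$. For $n<N$, let $r_n=\max\{1,\varepsilon_n\}$. For $n\ge N$, let $r_n=|\hat v(n)|$ and $\zeta_n=\hat v(n)/r_n$. Then $0$ has margin $\varepsilon$, and $v\in A_{\rm r}$. With $g=-\sum_{n\ge N}4^{-n}\operatorname{Re}(\zeta_ne_n)$, we have

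$$F(u)=-\sum_{n\ge N}4^{-n}\operatorname{Re}\big(\overline{\zeta_n}\hat u(n)\big).$$

For every $u\in U$,

$$F(u)+\sum_{n\ge N}4^{-n}G_n(u)\ge-\sum_{n\ge N}4^{-n}r_n=F(v).$$

By Lemma 3.1, $\max\Delta=F(v)$.

If $u\in A_{\rm r}$ and $F(u)=F(v)$, then $\hat u(n)=\hat v(n)\ne0$ for all $n\ge N$. Thus $u-v$ is a trigonometric polynomial, and $u$ agrees a.e. with a nonconstant continuous function. It cannot be an indicator.

Finally, $(r_n)\in\ell^2$, so $A_{\rm r}\cap S_{\rm m}$ is compact in $L^2$. The minimum of $F$ on this set is attained and exceeds $F(v)$. Passing to $S_{\rm f}$ cannot lower the primal value and does not change $\Delta$. □

**Corollary 3.8** *For a nonincreasing $\varepsilon\in N(D)$, the following are equivalent:*

(a) $\sum\varepsilon_n^2=\infty$;

(b) *every problem (3.1) over $S_{\rm m}$ that has a Slater point in $S_{\rm f}$ with margin $\varepsilon$ has zero gap.*

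*If $\varepsilon$ satisfies (R), they are also equivalent to:*

(c) *every problem (3.1) over $S_{\rm f}$ that has a Slater point with margin $\varepsilon$ has zero gap.*

*Proof* Combine Theorems 3.6 and 3.7. □

**Remark 3.9** Monotonicity cannot simply be dropped from Theorem 3.6(a). Let $\varepsilon_{2^k}=k^{-1/2}$ for $k\ge1$, and $\varepsilon_n=2^{-n-1}$ otherwise. Take $p_n=0$, $r_n=\varepsilon_n$ and $F(u)=-\int u$.

A feasible $u$ is the sum of a continuous function and a bounded function with spectrum in $\{\pm2^k\}$. By Sidon's theorem [12, Chap. VI], the latter has an absolutely convergent Fourier series. Thus $u$ is constant, and $r_0=1/2$ forces $u=0$. Since $1/2\in A_{\rm r}$, the gap is positive, although $\sum\varepsilon_n^2=\infty$.

### 3.3 Measurable Slater Points

Over $S_{\rm m}$, condition (iv) allows any measurable Slater point. In this generality, no margin is sufficient.

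**Theorem 3.10** *Let $\varepsilon\in N(D)$ and $0<\eta<1/2$. There is a scalar problem (3.1) over $S_{\rm m}$, with $F(u)=\int u$, that has a Slater point with margin $\varepsilon$ and satisfies*

$$\sup\Delta\le\eta,\qquad\inf F(A)\ge1-\eta.$$

*Proof* Choose an integer $M_1\ge4/\eta^3$ and put $M_{k+1}=M_k^2$. Let $\psi_k$ be the indicator of the arc $|t|\le1/(2M_k)$. Starting from $\chi_0=1$, define

$$\chi_k(t)=\chi_{k-1}(t)\big(1-\psi_k(N_kt)\big).$$

Here the integer $N_k$ is chosen so large that, for $0<|m|<M_k$ and $|j|\le k$,

$$\big|\hat\chi_k(mN_k+j)+\hat\psi_k(m)\hat\chi_{k-1}(j)\big|\le M_k^{-2},\qquad\varepsilon_{|mN_k+j|}\le M_k^{-2}.\tag{3.4}$$

This is possible because $\varepsilon_n\to0$ and because, by Fejér's lemma, $\int a(t)b(Nt)\,dt\to\int a\int b$ for bounded measurable functions $a,b$ on $\mathbb T$.

The $\chi_k$ decrease to the indicator $\chi$ of a set $E$, and

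$$1-|E|\le2/M_1,\qquad\|\chi-\chi_k\|_1\le2M_k^{-2}.\tag{3.5}$$

Define

$$p_n=\frac{1+\eta}2\hat\chi(n),\qquad r_n=\frac{1-\eta}2|\hat\chi(n)|+\varepsilon_n.$$

Then $G(\chi)=G(\eta\chi)=-\varepsilon$. So $\chi$ is a Slater point with margin $\varepsilon$, and Lemma 3.1 gives $\sup\Delta\le F(\eta\chi)\le\eta$.

Now let $u=1_B$ be feasible. Let $\Theta\subset\mathbb C$ be the closed disc with diameter $[\eta,1]$. The constraints and their complex conjugates give

$$\hat u(n)=\theta_n\hat\chi(n)+\xi_n,\qquad\theta_n\in\Theta,\quad|\xi_n|\le\varepsilon_{|n|}\qquad(n\in\mathbb Z).\tag{3.6}$$

Consider the real functions

$$f_k(t)=u(t)\big(1-\Phi_{M_k}(N_kt)\big)\le u(t).$$

For $0<|m|<M_k$, the numbers $\alpha_{k,m}=\hat\Phi_{M_k}(m)\hat\psi_k(m)$ are positive, since $\hat\psi_k(m)=\sin(\pi m/M_k)/(\pi m)$. On the support of $\psi_k$ we have $\Phi_{M_k}\ge4M_k/\pi^2$. Therefore

$$c_k:=\sum_{0<|m|<M_k}\alpha_{k,m}=\int\Phi_{M_k}\psi_k-\frac1{M_k}\in[\tfrac14,1].$$

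Use (3.4)–(3.6) and $\sum_m\hat\Phi_{M_k}(m)=M_k$. For $|j|\le k$, we obtain

$$\hat f_k(j)=-\sum_{0<|m|<M_k}\hat\Phi_{M_k}(m)\hat u(mN_k+j)=c_k\vartheta_{k,j}\hat\chi_{k-1}(j)+R_{k,j}.$$

Here $|R_{k,j}|\le4/M_k$, and $\vartheta_{k,j}=c_k^{-1}\sum_m\alpha_{k,m}\theta_{mN_k+j}$ lies in $\Theta$ by convexity.

Pass to a subsequence along which $c_k\to c>0$ and $\vartheta_{k,j}\to\vartheta_j\in\Theta$ for every $j$. The limits of $\hat f_k(j)$ are the Fourier coefficients of a real function $f\in L^2$, namely

$$\hat f(j)=c\,\vartheta_j\hat\chi(j).$$

In the inequality $\Phi_N*f_k\le\Phi_N*u$, first let $k\to\infty$ along the subsequence and then let $N\to\infty$. This gives $f\le u$ a.e., so $f\le0$ a.e. outside $B$.

On the other hand, $\hat f(0)\ge c\eta|E|$. Since $|\vartheta_j|\le1$, Parseval's identity yields

$$(1-|B|)\,c^2\eta^2|E|^2\le\|f-\hat f(0)\|_2^2\le c^2\sum_{j\ne0}|\hat\chi(j)|^2=c^2|E|(1-|E|).$$

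By (3.5), $1-|B|\le4/(\eta^2M_1)\le\eta$. Thus $F(u)\ge1-\eta$. □

## 4 Applications to Optimality Conditions

Theorem 3.6 gives an approximate form of the Kuhn–Tucker conditions of [1, Theorem 4.1]. It is both necessary and sufficient, and it does not use condition (iii).

**Theorem 4.1** *Assume the hypotheses of Theorem 3.6, and let $u_0\in A$. Then $u_0$ is $Q$-efficient if and only if there is $c^*\in Q^*\setminus\{0\}$ with the following property. For each $\delta>0$, some finitely supported $d^*\in D^*$ satisfies*

$$\langle c^*,F(u)-F(u_0)\rangle+\langle d^*,G(u)-G(u_0)\rangle\ge-\delta\qquad(u\in S),\tag{4.1}$$

$$\langle d^*,G(u_0)\rangle\ge-\delta.\tag{4.2}$$

*Proof* If $u_0$ is $Q$-efficient, then $F(u_0)\notin F(A)+Q=F(A_{\rm r})+Q$ by Theorem 3.6. Apply Lemma 3.1(b) with $y=F(u_0)$. Evaluation at $u_0$ gives (4.2), and $\langle d^*,G(u_0)\rangle\le0$ gives (4.1).

Conversely, adding (4.1) and (4.2) and letting $\delta\to0$ shows that $u_0$ minimizes $\langle c^*,F\rangle$ on $A$. Since $c^*$ is strictly positive on $Q$, the point $u_0$ is $Q$-efficient. □

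This covers weakly efficient solutions when $C$ is solid. It also covers Henig efficient solutions, with $Q$ the interior of a dilating cone of $C$. In the problem of Theorem 3.7 over $S_{\rm m}$, the condition fails at every optimal solution.

**Example 4.2** Let $\varepsilon_n=(n+2)^{-\alpha}(\log(n+2))^{-\beta}$, where $\alpha>0$ and $\beta\ge0$. If $\alpha<1/2$, or if $\alpha=1/2$ and $\beta\le1/2$, then Theorem 4.1 applies to every problem over $S_{\rm f}$ that has a Slater point with this margin. For all other pairs $(\alpha,\beta)$, some such problem has a positive gap.

The error $\delta$ cannot be removed from Theorem 4.1.

**Example 4.3** Let $\varepsilon\in N(D)$ be arbitrary. The complex measures $B\mapsto\widehat{1_B}(2n)/\varepsilon_{2n}$ on $[0,1/2)$ have unbounded total variations. By the Nikodym boundedness theorem, they are unbounded on some measurable $B\subseteq[0,1/2)$. Put $u_0=1_B$, and choose positive even integers $n_1<n_2<\cdots$ with $|\hat u_0(n_k)|\ge\varepsilon_{n_k}$.

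Let $S=S_{\rm m}$ and $p_n=0$. Set $r_{n_k}=|\hat u_0(n_k)|$, and $r_n=|\hat u_0(n)|+\varepsilon_n$ for all other $n$. Put

$$\zeta_k=\hat u_0(n_k)/r_{n_k},\qquad g=-\sum_{k\ge1}k^{-1}\operatorname{Re}(\zeta_ke_{n_k})\in L^2.$$

Then $0$ is a Slater point with margin $\varepsilon$. On $A_{\rm r}$ we have $F\ge-\sum_kr_{n_k}/k=F(u_0)$. Thus $u_0$ is optimal, and the gap is zero by Lemma 3.1.

Suppose that $F(u_0)\in\Delta$, with $c^*=1$ and $d^*=(d_n)\in\ell^1_+$. Evaluation at $u_0$ shows that $d^*$ is supported on $\{n_k\}$. By Lemma 3.1(a), $u_0$ minimizes $F+\langle d^*,G\rangle$ on $U$. Differentiate along the segment from $u_0$ to $v\in U$, using $\hat u_0(n_k)\ne0$ and dominated convergence. This gives

$$\int(v-u_0)g_1\ge0,\qquad g_1:=\sum_k(d_{n_k}-k^{-1})\operatorname{Re}(\zeta_ke_{n_k}).$$

Hence $u_0=1$ a.e. on $\{g_1<0\}$.

Since $d^*\in\ell^1$, the function $g_1$ is nonzero. It has mean zero and period $1/2$, so it is negative on a subset of $[1/2,1)$ of positive measure. But $u_0=0$ there, a contradiction. No exact multiplier exists. As (i) and (iv) hold, [1, Theorem 3.2] shows that (iii) fails at $u_0$.

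**Remark 4.4** The examples of [1] use the cone $\ell^2_+$. Multiplying $G_n$ by $2^{-n}$ turns (3.1) into a problem with this cone. The feasible set and conditions (i) and (iv) are preserved. Every multiplier of the new problem gives one of the old problem, and all the multipliers constructed above remain admissible. Hence our results also hold for $\ell^2_+$, with margins measured before rescaling.

## 5 Conclusions

The conclusion of the strong duality theorem of [1] does not survive the removal of condition (iii), whatever the margin of the Slater point. For bang-bang problems with Fourier constraints, zero gap does survive if the Slater point has finitely many switches and its margin is nonincreasing and not square summable. Theorems 3.7 and 3.10 and Remark 3.9 show that none of these three requirements can be omitted.

Two questions remain open here. We have not characterized the nonmonotone margins that force zero gap. For problems over $S_{\rm f}$, we have determined the threshold only under condition (R).

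## References

1. Anh, N.L.H.: Duality and its applications to optimality conditions with nonsolid cones. Bull. Malays. Math. Sci. Soc. **41**, 1061–1076 (2018)
2. Boţ, R.I., Csetnek, E.R., Wanka, G.: Regularity conditions via quasi-relative interior in convex programming. SIAM J. Optim. **19**, 217–233 (2008)
3. Zălinescu, C.: On the use of the quasi-relative interior in optimization. Optimization **64**, 1795–1823 (2015)
4. Uhl, J.J.: The range of a vector-valued measure. Proc. Am. Math. Soc. **23**, 158–163 (1969)
5. Kadets, V.M., Shekhtman, G.: The Lyapunov theorem for $\ell_p$-valued measures. St. Petersburg Math. J. **4**, 961–966 (1993)
6. Kalogerias, D., Pougkakiotis, S.: Strong duality in risk-constrained nonconvex functional programming. arXiv:2206.11948
7. Körner, T.W.: On the theorem of Ivašev-Musatov. I. Ann. Inst. Fourier **27**(3), 97–115 (1977)
8. Nazarov, F., Olevskii, A.: A function with support of finite measure and "small" spectrum. In: 50 Years with Hardy Spaces, pp. 389–393. Birkhäuser, Cham (2018)
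9. Kislyakov, S.V., Perstneva, P.S.: Indicator functions with uniformly bounded Fourier sums and large gaps in the spectrum. arXiv:2006.02561
10. Spencer, J.: Six standard deviations suffice. Trans. Am. Math. Soc. **289**, 679–706 (1985)
11. Kislyakov, S.V.: Fourier coefficients of boundary values of functions that are analytic in the disc and bidisc. Trudy Mat. Inst. Steklov. **155**, 77–94 (1981)
12. Zygmund, A.: Trigonometric Series, vol. I, 2nd edn. Cambridge University Press, Cambridge (1959)
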